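# Choosing the Shape of a Finite-Size Facility among Rectilinear Barriers: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite-size facility obstructs the travel around it, by an amount that depends on its shape. We treat this shape as a decision. The floor is a rectangle, the barriers are rectilinear polygons, and travel is rectilinear. The facility is a simple rectilinear polygon with a server on its boundary. The objective is total user-server and user-user travel, less a reward proportional to the area of the facility. We classify the problem by the permitted numbers of horizontal and vertical *dents* (edges with two reflex ends). For any fixed number of dents, all parallel, we compute the optimal value exactly, and a design within any given tolerance of it, in polynomial time. This covers all orthoconvex shapes. Every other case is strongly NP-hard, including that of one dent of each kind. The algorithm rests on a structural property of facilities with parallel dents: once the local extremes of the boundary are fixed, every travel distance is a submodular function of the remaining shape.

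**Keywords:** Facility Layout, Barriers to Travel, Shape Optimization, Submodularity, Minimum Cuts.

## 1 Introduction

Savaş, Batta and Nagi (2002) observe that a new department on a shop floor is too large to be modeled as a point. It lengthens trips between existing departments, and even trips to its own service point. They therefore extend the barrier model of Larson and Sadiq (1983) to a facility of given shape, and ask where it should stand and which way it should face. A planner, however, can often draw the outline of a new department. An L-shaped or stepped outline may gain floor space while leaving the busy routes alone. This suggests a different question: *which shape should the facility have, and for which families of shapes can the best one be found efficiently?*

Much of the subsequent work concerns rectangles. Kelachankuttu, Batta and Nagi (2007) construct contour lines for a rectangular facility, and Date, Makked and Nagi (2014) give dominance rules for its placement. Two studies come closest to our question. Sarkar, Batta and Nagi (2005) place a rectangle of given area and unknown dimensions among congested regions. Miyagawa (2017) chooses the size and proportions of a rectangle in a rectangular city, balancing access against interference with travel. In both, the shape is described by one or two numbers. Richer families have been optimized in computational geometry, but without traffic. Wood and Yap (1988) find a largest orthoconvex polygon inside a rectilinear polygon, and González-Aguilar *et al.* (2021) find one amid a set of points. Kostitsyna *et al.* (2019) insert segment barriers with the opposite aim of lengthening a path. To our knowledge, the interactive travel objective has not been optimized over any family of shapes with an unbounded number of corners.

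In this paper we answer the question for rectilinear barriers and a linear reward on area, with shapes classified by their dents. The problem is polynomially solvable for a fixed number of parallel dents, however many corners the facility has. It is strongly NP-hard under all other bounds on the two kinds of dents. In the solvable cases we also determine how large a facility can be while costing no more travel than an optimally located point.

Section 2 defines the problem, and §3.1 collects known results. The submodularity theorem is proved in §3.2. Section 3.3 derives the algorithms, and §3.4 proves that the remaining cases are hard.

## 2 Problem Definition

The ***floor*** $W$ is an axis-parallel rectangle. The ***barriers*** are simple rectilinear polygons in $W$ that have pairwise disjoint interiors and do not cover $W$. We write $B$ for the union of their interiors. The ***users*** form a finite set $D\subset W\setminus B$.

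A ***facility*** is a closed simple rectilinear polygon $H\subseteq W$ whose interior $\operatorname{int}H$ misses $B\cup D$. It may have any number of corners, at any real coordinates. Since $B$ is open, all of $H$ misses $B$. A ***design*** $(H,X)$ is a facility together with a ***server*** $X\in\partial H$.

A rectilinear path is *feasible for $H$* if it avoids $B\cup\operatorname{int}H$. As in [16], travel along boundaries is allowed. Let $d_H(p,q)$ be the length of a shortest feasible path from $p$ to $q$. Given interactions $u_j\ge0$ and $w_{ij}\ge0$, put

$$J(H,X)=\sum_{j\in D}u_j\,d_H(j,X),\qquad K(H)=\sum_{i\in D}\sum_{j\in D}w_{ij}\,d_H(i,j).$$

Let $\rho\ge0$ be the value of a unit of floor space, and let $|H|$ denote area. The objective is

$$\Phi(H,X)=J(H,X)+K(H)-\rho|H|.$$

The input coordinates, the interactions and $\rho$ are integers.

Following Culberson and Reckhow (1989), a ***dent*** is an edge of $H$ whose two endpoints are reflex corners. It is horizontal or vertical according to the direction of that edge. Thus the letter U has one horizontal dent and the letter C has one vertical dent. Polygons without dents are *orthoconvex*. For $h,v\in\{0,1,2,\dots\}\cup\{\infty\}$, let $\mathcal H(h,v)$ be the class of facilities with at most $h$ horizontal and at most $v$ vertical dents. The ***shape design problem*** for this class is to find

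$$\Phi^*=\inf\{\Phi(H,X):H\in\mathcal H(h,v),\ X\in\partial H\},$$

together with a design whose value is within a given tolerance of $\Phi^*$. Three features separate this problem from the placement of a given shape.

- The candidates cannot simply be listed. If the users lie on a diagonal, a thin orthoconvex facility can pass each of them on either side, which gives $2^{|D|}$ patterns.
- Distant parts of the boundary interact, because a trip may begin beside one part and end beside another.
- The infimum need not be attained. A user in the middle of an empty floor can be reached through an arbitrarily narrow slit.

## 3 Determining an Optimal Facility Shape

### 3.1 Preliminaries

A *staircase* is a rectilinear path that is monotone in both coordinates. No path with the same endpoints is shorter. The *base lines* are the horizontal and vertical lines through the users, the barrier corners and the corners of $W$. Let $N$ be their number. A *grid* consists of the base lines and finitely many further axis-parallel lines meeting $W$. It divides $W$ into rectangular *cells*, whose corners are its *nodes*. A design is *drawn on* the grid if $H$ is a union of cells and $X$ is a node. We use four standard results.

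**Result 1:** If $H$ is a union of cells, then any two nodes outside $B\cup\operatorname{int}H$ are joined by a shortest feasible path that follows grid lines (cf. Larson and Li, 1981).

Indeed, a segment off the grid can be slid sideways, without lengthening the path, until it reaches a grid line or merges with another segment.

**Result 2:** A simple rectilinear polygon has no vertical dent if and only if every vertical line meets it in a connected set.

**Result 3:** Consider a function of 0–1 variables that is the sum of an affine function and of terms $\lambda z(1-z')$ with $\lambda\ge0$. Subject to implications $z\Rightarrow z'$ and fixed values of some variables, it can be minimized by one minimum cut computation (Picard and Ratliff, 1975).

**Result 4:** Suppose two pairs of points alternate around the boundary of a simple polygon. Two paths joining the respective pairs must meet if both lie in the polygon, and also if both avoid its interior. This follows from the Jordan curve theorem.

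### 3.2 The Approach

We divide the facilities without vertical dents into groups, and show that distances behave well within each group.

Fix a grid, and call the closed strip between two consecutive vertical lines a *column*. By Result 2, a facility without vertical dents that is drawn on the grid occupies consecutive columns $a,\dots,b$. In column $c$ it extends from a height $f_c$ to a height $g_c$, where

$$f_c<g_{c'}\quad\text{whenever }|c-c'|\le1.\tag{1}$$

Conversely, every *profile* $(f,g)$ satisfying (1) describes a simple polygon without vertical dents. Its boundary consists of two end edges, an *upper chain* and a *lower chain*. A *valley* (*peak*) of a sequence is a maximal run of equal terms with a larger (smaller) term on each side. The dents correspond to the valleys of $g$ and the peaks of $f$.

A ***frame*** specifies $a$ and $b$, and *pins* (prescribes) some of the values $f_c$ and $g_c$. The pins always include $f_a,g_a,f_b,g_b$. A facility *fits* the frame if it occupies columns $a,\dots,b$, takes the pinned values, and each of $f$ and $g$ is weakly monotone between its own consecutive pins. The pinned values determine the directions of monotonicity. Hence all facilities that fit a frame have the same number of dents.

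A facility with at most $k$ dents fits a frame with at most $2k+2$ pins besides the four at the ends. To see this, pin one term in each peak and each valley of $f$ and of $g$, and note that peaks and valleys alternate.

Fix a frame. Let $I$ be the open interval of abscissae spanned by its columns, and let $S=I\times\mathbb R$. For $x\in I$, let $g(x)$ be the least $g_c$, and $f(x)$ the greatest $f_c$, over the one or two columns containing $x$. Then

$$\operatorname{int}H=\{(x,y)\in S:f(x)<y<g(x)\}.$$

Because the directions of monotonicity are fixed,

$$g(x)=g_{c(x)},\qquad f(x)=f_{c'(x)},\tag{2}$$

for columns $c(x)$ and $c'(x)$ that depend only on $x$ and the frame.

A point $(x,y)\in S$ is *above* $H$ if $y\ge g(x)$, and *below* $H$ if $y\le f(x)$. These two sets are disjoint and closed in $S$, and they cover $S\setminus\operatorname{int}H$. A feasible path therefore cannot change sides without leaving $S$. For $p\notin\operatorname{int}H$, put $s_H(p)=1$ if $p$ is below $H$, and $s_H(p)=0$ otherwise.

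Let $H$ and $H'$ fit the frame, with profiles $(f,g)$ and $(f',g')$. Writing $\vee$ and $\wedge$ for termwise maximum and minimum, we define three polygons by their profiles:

$$H\vee H'=(f\vee f',\,g\vee g'),\qquad H\wedge H'=(f\wedge f',\,g\wedge g'),\qquad E=(f\wedge f',\,g\vee g').$$

All three satisfy (1), the pins and the monotonicity conditions. By (2), the maxima and minima may equally be taken at each $x\in I$. It follows that the interiors of $H\vee H'$ and $H\wedge H'$ lie in $\operatorname{int}H\cup\operatorname{int}H'$, so both are facilities that fit the frame. Outside $\operatorname{int}H\cup\operatorname{int}H'$ we have

$$s_{H\vee H'}=s_H\vee s_{H'},\qquad s_{H\wedge H'}=s_H\wedge s_{H'}.\tag{3}$$

The *envelope* $E$ contains all four facilities. Its interior may contain barriers and users. Its boundary avoids $B$, since its upper chain belongs to $H\vee H'$, its lower chain to $H\wedge H'$, and its end edges to $H$.

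The arguments below use two familiar devices of planar shortest path theory: shortcutting along a shortest path, as in Reif (1983), and exchanging the tails of crossing paths, as in the Monge property used by Fakcharoenphol and Rao (2006).

**Lemma 1** *Let $H$ and $H'$ fit the same frame, and let $\gamma$ be a path feasible for $H$.*

*(i) Each maximal piece of $\gamma$ in $\operatorname{int}E$ is of one of two kinds. Either it is above $H$, has $g(x)<g'(x)$ at all its abscissae, and can reach $\partial E$ only on the upper chain; or it is below $H$, has $f'(x)<f(x)$ at all its abscissae, and can reach $\partial E$ only on the lower chain.*

*(ii) If neither endpoint of $\gamma$ is in $\operatorname{int}E$, then these endpoints are joined by a path that avoids $B\cup\operatorname{int}E$ and is no longer than $\gamma$.*

**Proof:** The piece lies in $S\setminus\operatorname{int}H$, so it stays on one side of $H$. Suppose it is above; the other case is symmetric. Its points satisfy $g(x)\le y<\max\{g(x),g'(x)\}$, so $g(x)<g'(x)$. The piece therefore never enters the interior of a column where $g$ is pinned. Its closure lies between two consecutive such columns, and hence in $S$. The closure is then above $H$ as well. Points of the lower chain of $E$ in $S$ are below $H$, so an end on $\partial E$ lies on the upper chain. This proves (i).

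In (ii), each piece has both ends on $\partial E$. We have just seen that they lie on the same chain, between the same two consecutive pins. That part of the chain is a staircase and avoids $B$. Replacing each piece by the corresponding part of the chain gives the required path. □

**Lemma 2** *Let $H$ and $H'$ fit the same frame, and let $p,q\notin B\cup\operatorname{int}H\cup\operatorname{int}H'$. If $s_H(p)=s_{H'}(p)$ and $s_H(q)=s_{H'}(q)$, then $d_H(p,q)=d_{H'}(p,q)$.*

**Proof:** A point that is above both facilities, below both, or outside $S$ is not in $\operatorname{int}E$. Lemma 1(ii) thus turns a shortest path for $H$ into a path feasible for $H'$ without lengthening it. The reverse inequality follows by symmetry. □

Thus, within a frame, the length of a trip depends only on the sides of its two endpoints. It does not depend on the side of the facility on which any barrier lies. A related observation is due to Volz *et al.* (2020), who show that, for certain intersection tests, an orthoconvex obstacle can be replaced by any connected skeleton meeting its four extreme edges.

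**Theorem 1** *Let $H$ and $H'$ fit the same frame. For all $p,q\notin B\cup\operatorname{int}H\cup\operatorname{int}H'$,*

$$d_{H\vee H'}(p,q)+d_{H\wedge H'}(p,q)\le d_H(p,q)+d_{H'}(p,q).$$

**Proof:** If the vectors $(s_H(p),s_H(q))$ and $(s_{H'}(p),s_{H'}(q))$ are comparable, then (3) and Lemma 2 give equality. Otherwise we may assume that $p$ is above $H$ and below $H'$, while $q$ is below $H$ and above $H'$. Both points then lie in $\operatorname{int}E$.

A shortest $p$–$q$ path for $H$ changes sides, so it must leave $\operatorname{int}E$. Split it at its first and last points on $\partial E$, and do the same with a shortest path for $H'$:

$$H:\quad p\xrightarrow{\ \alpha\ }p^+\xrightarrow{\ \mu\ }q^-\xrightarrow{\ \beta\ }q,\qquad\qquad H':\quad p\xrightarrow{\ \alpha'\ }p^-\xrightarrow{\ \mu'\ }q^+\xrightarrow{\ \beta'\ }q.$$

By Lemma 1(ii), we may assume that $\mu$ and $\mu'$ avoid $\operatorname{int}E$. By Lemma 1(i), $p^+$ and $q^+$ are on the upper chain of $E$, and $p^-$ and $q^-$ are on the lower chain. Apart from these four points, the end pieces satisfy:

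| Piece | Side | At its abscissae |
|---|---|---|
| $\alpha$ | above $H$ | $g<g'$ |
| $\beta$ | below $H$ | $f'<f$ |
| $\alpha'$ | below $H'$ | $f<f'$ |
| $\beta'$ | above $H'$ | $g'<g$ |

We claim that $\mu$ and $\mu'$ meet. This is clear if $p^+=q^+$ or $p^-=q^-$, so suppose the four points are distinct. The middle column of the table shows that $\alpha$ misses $\beta$ and that $\alpha'$ misses $\beta'$. The last column shows that $\alpha$ misses $\beta'$ and that $\alpha'$ misses $\beta$. Hence $\alpha\cup\alpha'$ and $\beta\cup\beta'$ are disjoint paths in $E$. By Result 4, the pairs $\{p^+,p^-\}$ and $\{q^+,q^-\}$ do not alternate on $\partial E$. Neither do $\{p^+,q^+\}$ and $\{p^-,q^-\}$, which lie on disjoint chains. Of the three pairings of four points on a closed curve, exactly one alternates. It must be $\{p^+,q^-\}$ and $\{p^-,q^+\}$, and Result 4 proves the claim.

Exchange the tails of the two paths at a common point of $\mu$ and $\mu'$. One new path consists of $\alpha$, a part avoiding $\operatorname{int}E$, and $\beta'$. A point above $H$ or above $H'$ is above $H\wedge H'$, so this path is feasible for $H\wedge H'$. The other consists of $\alpha'$, a part avoiding $\operatorname{int}E$, and $\beta$. It is likewise feasible for $H\vee H'$. The total length is unchanged. □

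### 3.3 Optimal Shape for the Facility with a Fixed Number of Parallel Dents

In this section $k$ is a fixed integer and the class is $\mathcal H(k,0)$. Exchanging the axes gives the same results for $\mathcal H(0,k)$. We first solve the problem on a grid (§3.3.1), and then show that a grid of polynomial size suffices (§3.3.2).

#### 3.3.1 The facility is drawn on a given grid

**Theorem 2** *Let a grid with rational coordinates and at most $n$ lines in each direction be given, together with a possibly empty set of required cells. Consider the designs drawn on it whose facility belongs to $\mathcal H(k,0)$ and contains the required cells. For any rational $\rho$, one that minimizes $\Phi$ can be found, if any exists, in polynomial time. The method solves $O(n^{4k+12})$ minimum cut problems with $O(n^2)$ nodes each.*

**Proof:** Enumerate the frames that give at most $k$ dents and have at most $2k+2$ pins besides those at the ends. There are $O(n^6)$ choices for the ends and $O(n^2)$ for each further pin. Also enumerate the node $X$ and a cell incident to it, and add this cell to the required ones. The condition $X\in\partial H$ then becomes $X\notin\operatorname{int}H$. This gives $O(n^{4k+12})$ subproblems. We discard those with a required cell outside columns $a,\dots,b$.

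Fix a subproblem, and let $y_0<\dots<y_t$ be the grid heights. For $a\le c\le b$, let $F_{c,r}$ and $G_{c,r}$ be the indicators of $f_c\ge y_r$ and $g_c\ge y_r$. They equal 1 for $r=0$, and we set them to 0 for $r=t+1$. The facilities of the subproblem correspond exactly to the solutions of the following constraints.

1. $F_{c,r+1}\Rightarrow F_{c,r}$ and $G_{c,r+1}\Rightarrow G_{c,r}$.
2. Pins fix the corresponding variables. A monotonicity condition $g_c\le g_{c'}$ becomes $G_{c,r}\Rightarrow G_{c',r}$ for all $r$, and similarly for $f$.
3. Condition (1) becomes $F_{c,r}\Rightarrow G_{c',r+1}$ for $|c-c'|\le1$.
4. The cell of column $c$ between $y_{r-1}$ and $y_r$ belongs to $H$ exactly when $G_{c,r}-F_{c,r}=1$. For a barrier cell we impose $G_{c,r}\Rightarrow F_{c,r}$. For a required cell we fix $G_{c,r}=1$ and $F_{c,r}=0$.
5. A point $p=(x,y_r)\in S$ that is a user or the server must lie outside $\operatorname{int}H$. By (2), this is $G_{c(x),r+1}\Rightarrow F_{c'(x),r}$.

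The area is linear in these variables. In item 5 we have $s_H(p)=F_{c'(x),r}$, while $s_H(p)=0$ for $p\notin S$.

Now take $p,q\in D\cup\{X\}$. By Lemma 2, $d_H(p,q)=\theta(s_H(p),s_H(q))$ for a function $\theta$ on the side patterns that occur. We can tabulate $\theta$ in polynomial time. For each pattern, propagating the implications either produces a facility with that pattern or shows that there is none. Result 1 then gives the distance by a shortest path computation on the grid.

If at most three patterns occur, $\theta$ agrees on them with an affine function. If all four occur, then $\theta(z,z')$ is an affine function plus $\lambda z(1-z')$, where

$$\lambda=\theta(0,1)+\theta(1,0)-\theta(0,0)-\theta(1,1).$$

Theorem 1, applied to facilities with patterns $(0,1)$ and $(1,0)$, gives $\lambda\ge0$. Since the interactions are nonnegative, $\Phi$ has the form required in Result 3. □

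Encoding a boundary by threshold variables, column by column, is a known technique in surface detection; see Wu and Chen (2002). Lemma 2 and Theorem 1 are what allow travel distances to enter such a model.

#### 3.3.2 The facility is not restricted to a grid

Put $\nu=4k+9$. Call a grid *sparse* if it has at most $\nu$ lines in each direction besides the base lines.

**Lemma 3** *For every design $(H,X)$ with $H\in\mathcal H(k,0)$, there is a design $(\tilde H,X)$ drawn on a sparse grid, with $H\subseteq\tilde H\in\mathcal H(k,0)$ and with the same values of $J$ and $K$.*

**Proof:** Draw $(H,X)$ on some grid, which we call fine. Choose a frame that $H$ fits, with at most $2k+6$ pins in at most $2k+4$ columns. Form a coarse grid from the base lines, the two lines through $X$, both sides of each pinned column, and the horizontal line at each pinned value. This grid is sparse.

Let $\tilde H$ be the union of the coarse cells that meet $\operatorname{int}H$. None of them is a barrier cell. On each coarse column, $\tilde g$ is the maximum of $g$ rounded up to a coarse height, and $\tilde f$ is the minimum of $f$ rounded down. This preserves (1), the pinned values and the monotonicity between pins.

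Let $p=(x,y)\in D\cup\{X\}$ be above $H$. It is a coarse node. Each coarse column either is a pinned column or contains none, so $g$ is monotone on the union of the two coarse columns adjacent to $p$. On one of the two, therefore, $g\le g(x)\le y$ throughout. Since $y$ is a coarse height, $\tilde g\le y$ on that column, and $p$ is above $\tilde H$. In the same way, a user or server below $H$ is below $\tilde H$. Points outside $S$ are not in $\operatorname{int}\tilde H$.

Hence $\tilde H$ is a facility that fits the same frame on the fine grid, and $X\in\partial\tilde H$. No user has changed sides, nor has the server. By Lemma 2, $J$ and $K$ are unchanged. □

The extra lines of a sparse grid are handled by the concavity argument that Savaş *et al.* use for translations, applied here to each line separately.

**Theorem 3** *For the class $\mathcal H(k,0)$ with $k$ fixed, $\Phi^*$ is an integer and can be computed in polynomial time. For $0<\varepsilon<1$, a design with $\Phi\le\Phi^*+\varepsilon$ can be found in time polynomial in the input size and $\log(1/\varepsilon)$.*

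**Proof:** Since $\rho\ge0$, Lemma 3 lets us restrict attention to sparse grids. Given a design on such a grid, slide the extra lines while keeping the strict order of all lines, and let the cells of $H$ and the node $X$ move with them. The result is again a design, with the same dents and the same feasible grid edges. We say that these designs have the same *type*. There are finitely many types.

Fix a type. Let $\mathbf x$ and $\mathbf y$ list the positions of the extra vertical and horizontal lines. With weak order constraints, they range over a product $P\times Q$ of polytopes. At a vertex of $P$ or $Q$, every extra line of that direction coincides with a base line.

By Result 1, each distance is the minimum, over a fixed finite set of grid paths, of affine functions of $(\mathbf x,\mathbf y)$. Thus $J+K$ is concave. The area is affine in $\mathbf x$ for fixed $\mathbf y$, and affine in $\mathbf y$ for fixed $\mathbf x$. These formulas extend $\Phi$ continuously to $P\times Q$, and the extension is concave in $\mathbf x$ and in $\mathbf y$ separately. Its minimum is therefore attained at a pair of vertices, where its value is an integer. This minimum is the infimum over the type. Hence $\Phi^*$ is an integer, and it is the value at a pair of vertices for some type.

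Let $\delta<1/(2\nu)$ be the reciprocal of a positive integer. Let $\Gamma_\delta$ consist of the base lines and of the lines meeting $W$ at distances $\delta,2\delta,\dots,\nu\delta$ on either side of each. Starting from the optimal pair of vertices, move each extra line by at most $\nu\delta$ so as to restore the strict order on lines of $\Gamma_\delta$. This gives a design drawn on $\Gamma_\delta$.

A simple path on a sparse grid has at most $(N+\nu)^2$ edges, and the length of each changes by at most $2\nu\delta$. The area changes by at most $2\nu^2L\delta$, where $L$ is the longer side of $W$. The design therefore has value at most $\Phi^*+\Delta\delta$, where

$$\Delta=2\nu(N+\nu)^2\Big(\sum_j u_j+\sum_{i,j}w_{ij}\Big)+2\nu^2L\rho.$$

Choose $\delta$, of polynomial bit length, with $\Delta\delta\le\varepsilon$. Apply Theorem 2 to $\Gamma_\delta$, which has at most $(2\nu+1)N$ lines. The value returned lies in $[\Phi^*,\Phi^*+\varepsilon]$, and rounding it down gives $\Phi^*$. □

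The method also answers two questions in which area has no price. Let $\Psi_0$ be the least value of $J+K$ for an infinitesimal facility. It is attained at a node of the base grid (Larson and Sadiq, 1983). Every design has $J+K\ge\Psi_0$, which is the lower bound used in the heuristic of [16]. Call a design *point-like* if equality holds.

**Corollary 1** *For fixed $k$, one can decide in polynomial time whether $\mathcal H(k,0)$ admits a point-like design and, if so, compute the supremum $A^*$ of the areas of such designs. A point-like design of area at least $A^*-\varepsilon$ can be found in time polynomial in the input size and $\log(1/\varepsilon)$.*

**Proof:** Lemma 3 keeps a design point-like and does not reduce its area. Suppose a type contains a point-like design. The concave function $J+K$ then attains its minimum at a relative interior point of $P\times Q$, so it is constant. Hence all designs of the type are point-like. As in Theorem 3, $A^*$ is an integer, and $\Gamma_\delta$ carries a point-like design of area at least $A^*-2\nu^2L\delta$.

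On $\Gamma_\delta$, all values of $J+K$ are multiples of $\delta$. Theorem 2 with $\rho=\delta/(2|W|)$ therefore minimizes $J+K$ first and maximizes area second. If its output has $J+K>\Psi_0$, there is no point-like design. Otherwise, for $2\nu^2L\delta\le\varepsilon<1$, the output is the required design, and its area rounded up is $A^*$. □

**Corollary 2** *Fix $k$ and $\varepsilon>0$. Suppose $\mathcal H(k,0)$ contains a facility of area at least $A$, and let $\Psi(A)$ be the infimum of $J+K$ over the designs with such a facility. In polynomial time one can find a design in this class with area at least $A-\varepsilon|W|$ and with $J+K\le\Psi(A)+\varepsilon$.*

**Proof:** Divide $W$ into $M\times M$ equal tiles, where $M=\lceil(4k+12)/\varepsilon\rceil$. The boundary of a facility in $\mathcal H(k,0)$ consists of at most $2k+6$ staircases, and each meets the interiors of fewer than $2M$ tiles. The tiles contained in $H$ therefore have total area at least $|H|-\varepsilon|W|$.

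Scale the coordinates by $M$ and count the tile lines among the base lines. For each of the at most $2^{M^2}$ sets of tiles whose unscaled area is at least $A-\varepsilon|W|$, run the method of Theorem 3 with $\rho=0$ and these tiles required. This is valid because both Lemma 3 and the sliding of lines preserve containment of tiles. Return the best design found. □

### 3.4 Solution Complexity for the Remaining Classes

In both reductions below all $u_j$ are zero, so the server plays no role. Giving a pair $\{i,j\}$ weight $w$ means setting $w_{ij}=w$ and $w_{ji}=0$. Pairs that are not mentioned have weight zero.

#### 3.4.1 The facility may have dents of both kinds

With one dent of each kind, the facility can fold into a hairpin. A user can then lie above both arms, between them, or below both. This third possibility makes the problem hard.

**Theorem 4** *If $h\ge1$ and $v\ge1$ (infinite values included), computing $\Phi^*$ for $\mathcal H(h,v)$ is strongly NP-hard. This holds even with three rectangular barriers and all $w_{ij}\in\{0,1\}$.*

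**Proof:** Take a graph with $m\ge1$ edges, terminals $t_1,t_2,t_3$, and further vertices $p_1,\dots,p_n$. Consider labelings of the vertices by $1,2,3$ in which $t_i$ has label $i$. Let $\kappa$ be the least possible number of edges whose ends have different labels. Computing $\kappa$ is NP-hard (Dahlhaus *et al.*, 1994).

Put $\ell=4n+10$, $\Lambda=2m\ell^2$ and $\rho=2m$. The floor is $[-\Lambda,\ell+\Lambda]\times[0,\ell]$, and the barriers are

$$[-\Lambda,0]\times[1,\ell],\qquad[\ell,\ell+\Lambda]\times[\ell-2,\ell-1],\qquad[\ell,\ell+\Lambda]\times[0,\ell-3].$$

They leave free the square $Z=[0,\ell]^2$ and three corridors of width 1 and length $\Lambda$. We call these $C_0$ (west), $C_1$ (upper east) and $C_2$ (lower east). The vertices become users at

$$t_1=(0,3),\qquad t_2=(\ell,\ell-2),\qquad t_3=(0,0),\qquad p_i=(4i+4,\,4i+4).$$

Each edge of the graph becomes a pair of weight 1. We show that

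$$2\kappa\Lambda-\rho\ell^2\ \le\ \Phi^*+3\rho\Lambda\ \le\ 2\kappa\Lambda+5\ell m.\tag{4}$$

Since $\rho\ell^2+5\ell m<2\Lambda$, the value $\Phi^*$ then determines $\kappa$. All numbers in the instance are polynomially bounded.

*Upper bound.* Take an optimal labeling. Let $j_i=3,1,0$ according as $p_i$ has label $1,2,3$. The points $p_i+(j_i,-j_i)$ increase in both coordinates. Choose an unbounded rising staircase $\sigma$ through them that follows $y=0$ for $x\le5$ and $y=\ell-3$ for $x\ge\ell-1$. The translates $\sigma_j=\sigma+(-j,j)$, $j=0,1,2,3$, are disjoint, because $\sigma$ meets each line $x+y=\text{const}$ exactly once.

Define $H$ by its boundary. Start at $(-\Lambda,0)$ and follow $\sigma_0$ to the east wall. Go up one unit and return along $\sigma_1$ to $(1,1)$. Go up to $(1,2)$ and follow $\sigma_2$ to the east wall. Go up one unit and return along $\sigma_3$ to $(0,3)$. Close the curve through $(0,1)$ and $(-\Lambda,1)$.

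This simple polygon consists of the three corridors and part of $Z$. Its only dents are the horizontal and the vertical edge that meet at $(1,1)$. The users with labels $1,2,3$ lie on its boundary, on $\sigma_3,\sigma_1,\sigma_0$ respectively. Thus $H\in\mathcal H(1,1)$ and $|H|\ge3\Lambda$.

Users with the same label are at distance at most $2\ell$. Users with different labels can follow their staircases to the east wall and meet there, so their distance is at most $2\Lambda+4\ell+3\le2\Lambda+5\ell$. This gives the upper bound in (4).

*Lower bound.* Let $H$ be any facility, with any number of dents. Its *depth* in a corridor is the supremum of the horizontal distance from $Z$ over the points of $\operatorname{int}H$ in that corridor, or 0 if there are none. Let $e\le\Lambda$ be the least of the three depths. Then $|H|\le\ell^2+2\Lambda+e$.

We claim that $K(H)\ge2e\kappa$. This is trivial if $e=0$. Otherwise take $0<e'<e$, and let $\Sigma$ be the strip $-e'\le x\le\ell+e'$. Choose points $z_i\in C_i\cap\operatorname{int}H$ outside $\Sigma$. Draw rays north from $t_1$, east from $t_2$ and south from $t_3$. They run along barrier boundaries or outside the interior of $W$, so they miss $\operatorname{int}H$.

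Suppose a feasible path within $\Sigma$ joins two terminals. Together with their rays, it forms a closed curve through infinity that misses $\operatorname{int}H$. If the terminals are $t_1$ and $t_3$, this curve runs the whole length of $\Sigma$ and separates $z_0$ from $z_1$. If one of them is $t_2$, the segment $z_1z_2$ crosses the curve exactly once, so the curve separates $z_1$ from $z_2$. Both cases contradict the connectedness of $\operatorname{int}H$.

Label each user by the terminal it can reach within $\Sigma$, and by 1 if it can reach none. At least $\kappa$ edges then have ends with different labels. Every feasible path between the ends of such an edge leaves $\Sigma$, and so has length at least $2e'$. Letting $e'\to e$ proves the claim.

Finally, since $2\kappa\le\rho$ and $e\le\Lambda$,

$$\Phi\ge(2\kappa-\rho)e-\rho\ell^2-2\rho\Lambda\ge2\kappa\Lambda-\rho\ell^2-3\rho\Lambda.\qquad\square$$

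#### 3.4.2 The facility may have arbitrarily many parallel dents

Theorem 1 still holds within each frame, but now the choice of the frame is hard.

**Theorem 5** *Computing $\Phi^*$ for $\mathcal H(\infty,0)$, or for $\mathcal H(0,\infty)$, is strongly NP-hard.*

**Proof:** By symmetry it suffices to treat $\mathcal H(\infty,0)$. Take a graph with $n$ vertices, $m\ge1$ edges and no isolated vertex. Computing the least size $\tau$ of a vertex cover is NP-hard (Karp, 1972). Put

$$\ell=10m,\qquad\Lambda=10(n+m)\ell,\qquad\rho=4n,\qquad\Omega=n\Lambda.$$

The floor is $[-\Lambda,\ell+\Lambda]\times[0,5]$. The barriers $[-\Lambda,0]\times[1,5]$ and $[\ell,\ell+\Lambda]\times[1,5]$ leave a corridor at each end. Divide the middle part into $m$ *bays* of width 10, one for each edge. With $x$ measured from its left side, each bay contains:

- an arch-shaped barrier $([0,10]\times[1,5])\setminus((1,9)\times[1,4))$;
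- users $r=(5,1)$ and $r'=(5,5)$, forming a pair of weight $\Omega$;
- users at $(3,2)$ and $(7,2)$, which *represent* the two ends of the edge.

One more user $o$ is placed at the origin. For each vertex, list $o$ followed by the representatives of that vertex, and give consecutive members of the list weight 1. There are $2m$ such pairs. With $\Phi_0=14\Omega m-2\rho\Lambda$, we show that

$$2\tau\Lambda-5\rho\ell\ \le\ \Phi^*-\Phi_0\ \le\ 2\tau\Lambda+10m\ell.\tag{5}$$

Since $5\rho\ell+10m\ell<2\Lambda$, the value $\Phi^*$ then determines $\tau$. Again all numbers are polynomially bounded.

Because of the arch, a path from $r$ to $r'$ must reach a side of the bay, and it first does so at height at most 1. Hence $d_H(r,r')\ge14$ for every $H$.

*Upper bound.* Take a minimum cover, and start with the facility $[-\Lambda,\ell+\Lambda]\times[0,1]$. If the left representative in a bay belongs to a vertex outside the cover, replace the part over $[1,5]$ by the bump

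$$([1,5]\times[0,3])\setminus((2,4)\times[0,2)).$$

Use the mirror image for a right representative. The result has no vertical dent and has area at least $2\Lambda$. No bay receives two bumps, so each pair $r,r'$ keeps a route of length 14.

The user $o$ and the representatives of vertices outside the cover lie on the lower chain. The other representatives lie one unit above the upper chain. Over $[0,\ell]$, each chain has length at most $\ell+4m$. A pair of weight 1 is therefore at distance at most $2\ell$ if its members are on the same side, and at most $2\Lambda+5\ell$ otherwise. Exactly $\tau$ pairs are of the second kind. This gives the upper bound in (5).

*Lower bound.* Let $H$ have no vertical dent, and let $e$ be the smaller of its depths in the two corridors, measured from the middle part. Then $|H|\le5\ell+\Lambda+e$. If $e\le\Lambda/2$, this already gives $\Phi\ge\Phi_0+2n\Lambda-5\rho\ell$, which suffices because $\tau\le n$.

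Assume $e>\Lambda/2$. Every user is then above or below $H$. In particular, $o$ is below and each $r'$ is above. A path between users that leaves the strip $S$ spanned by $H$ has length at least $2e\ge16$.

Suppose both representatives in some bay are below $H$. A feasible path from $r$ to $r'$ that stays in $S$ is above $H$ throughout. It starts at height 1, crosses $x=3$ or $x=7$ at a height greater than 2, reaches a side of the bay at height at most 1, and ends at height 5. Its vertical length is at least 6 and its horizontal length at least 10. Hence $d_H(r,r')\ge16$, and $\Phi\ge\Phi_0+2\Omega-5\rho\ell$. This again suffices.

Otherwise, the vertices that have a representative above $H$ form a cover. The list of each such vertex contains two consecutive users on opposite sides of $H$, and their distance is at least $2e$. Since $2\tau\le\rho$ and $e\le\Lambda$,

$$\Phi\ge14\Omega m+2e\tau-\rho(5\ell+\Lambda+e)\ge\Phi_0+2\tau\Lambda-5\rho\ell.\qquad\square$$

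Theorems 3, 4 and 5 together cover every class.

**Corollary 3** *Fix $h,v\in\{0,1,2,\dots\}\cup\{\infty\}$. The optimal value of the shape design problem for $\mathcal H(h,v)$ can be computed in polynomial time if one of $h,v$ is zero and the other is finite. In all other cases, computing it is strongly NP-hard.*

## 4 Conclusion

We have made the shape of a finite-size facility a decision variable in the interactive barrier model. For rectilinear barriers and a linear reward on area, the difficulty of the problem is governed by the dents of the facility and not by its number of corners.

Two properties account for the solvable cases. The travel cost is concave in the positions of the grid lines, as it is under translation of a given shape. With the local extremes of the boundary pinned, it is also submodular in the rest of the shape, and each trip depends only on the sides of its two endpoints. Exponentially many shapes can therefore be compared by a single minimum cut. One dent of each kind gives the users a third side and makes the problem NP-hard, as does an unlimited number of parallel dents.

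Several questions remain open. The exponent in Theorem 2 is large even for orthoconvex shapes, and we do not know whether it can be made independent of $k$. For a prescribed area we obtain only the approximation of Corollary 2. Finally, the proof of Theorem 1 uses nothing about the shapes of the barriers, but Lemma 3 and Theorem 3 need them to be rectilinear. An exact method for barriers with slanted edges would require a further idea.
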